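\documentclass{amsart}
\usepackage{amsmath,amssymb,tabularx,hyperref}

\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}
\newcolumntype{Y}{>{\centering\arraybackslash}X}

\begin{document}

\title[A Short Proof of the SD-TRK Error Recursion]
{A Short Proof of the Error Recursion for the Spectrally Damped Tensor
Randomized Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spectrally damped tensor randomized Kaczmarz method (SD-TRK) of Lee and
Choi treats t-product systems with noise in both the operator and the data.
Their main theorem is a recursion for its mean squared error. We give a short
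proof of this theorem, with the same hypotheses and constants. We measure each
residual in the norm defined by the damped inverse and complete a square. This
replaces the Fourier decomposition, the rank-one calculation, and the
monotonicity argument of the original proof. The same inequality also gives a
recursion for frequency-dependent damping, which the original theorem does not
cover. The recursion of Lee and Choi for the undamped method follows as a
special case.
\end{abstract}

\maketitle

\section{Introduction}

Kaczmarz's algorithm \cite{Kaczmarz} solves a linear system by enforcing one
equation at a time. Strohmer and Vershynin \cite{SV} showed that, for a
consistent system of full column rank, a random choice of equations makes the
mean squared error decay geometrically. With noisy data the decay stops at an
error floor \cite{Needell}. Bounds of this kind are also available for doubly
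noisy systems, whose coefficients are inexact as well \cite{Bergou,GanWu}.

The t-product of Kilmer and Martin \cite{KM} allows the same questions to be
asked for third-order tensors. The corresponding tensor randomized Kaczmarz
method (TRK) is due to Ma and Molitor \cite{MM}. It can be read as a block
Kaczmarz method for a matrix system \cite{Castillo,MM}, and Castillo et al.\
\cite[Lemma~4]{Castillo} bounded its error for a noisy right-hand side. These
analyses use the fact that each step is an orthogonal projection.

Lee and Choi \cite{LC} added a relaxation parameter $\omega$ and a damping
parameter $\lambda$ to TRK, and called the result SD-TRK. Their main theorem
\cite[Theorem~4.2]{LC} is an expected error recursion for doubly noisy
systems. Since a damped step is not a projection, they compute its effect
separately at each Fourier frequency. They bound the resulting rational
coefficient by differentiation and then reassemble the frequencies
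\cite[Appendix~D]{LC}. We know of no other proof of this theorem. For matrices,
damped steps were studied in \cite{AH}, and randomized block versions were
analyzed in \cite{Chung,GHL}. The latter two works take $\omega=1$ and center
their error recursions at a weighted least-squares solution.

Our approach is to use the damped inverse as a weight, so that it never has to
be evaluated. The idea comes from adaptive filtering. Our one lemma is a
weighted block version of the local error-energy bounds of Sayed and Rupp
\cite{SR}, and Shin and Sayed \cite{SS} applied energy arguments to block
updates. We prove the lemma in full and claim no novelty for the technique.
This paper contributes two applications of it.

\begin{itemize}
\item We prove \cite[Theorem~4.2]{LC} for all $\omega\in(0,2)$ and
$\lambda\ge0$ without Fourier analysis or calculus. After the definitions are
unfolded, the whole argument consists of Lemma~\ref{lem:square} and
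Appendix~\ref{app:main}.

\item By a second substitution in the same lemma, we obtain a recursion for
the slice-dependent damping of \cite[Algorithm~1]{LC}, which was studied there
only numerically. It contains the standard TRK recursion
\cite[Theorem~3.3]{LC}.
\end{itemize}

Section~\ref{sec:pre} sets up the method and writes it in matrix form.
Section~\ref{sec:error} presents the lemma and the main theorem.
Section~\ref{sec:slice} treats slice-dependent damping, and
Section~\ref{sec:con} gives closing comments. The appendices derive the two
theorems from the lemma.

\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
We follow the notation of \cite{LC}. Calligraphic letters stand for complex
third-order tensors, and $[m]=\{1,\dots,m\}$. The horizontal and frontal slices
of $\mathcal A$ are $\mathcal A_{i::}$ and $\mathcal A_{::k}$. We write
$\|\cdot\|_F$ for the Frobenius norm, $\sigma_{\min}$ and $\sigma_{\max}$ for
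the extreme singular values, and $\preceq$ for the positive semidefinite order
on Hermitian matrices. A positive definite matrix $G$ defines an inner product
and a norm on matrices by
\[
\langle U,V\rangle_G:=\trace(V^*GU),
\qquad
\|U\|_G^2:=\langle U,U\rangle_G.
\]
The choice $G=I$ gives the Frobenius inner product
$\langle\cdot,\cdot\rangle_F$.

\subsection{Tensor linear algebra}

\begin{defi}[\cite{KM}]
Let $\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$. The matrix
$\bcirc(\mathcal A)$ has $n_3\times n_3$ blocks, and its $(k,\ell)$ block is
$\mathcal A_{::(k-\ell+1)}$, with the index read modulo $n_3$. Its first block
column is $\unfold(\mathcal A)$. The t-product, the conjugate transpose, and
the identity tensor are determined by
\begin{gather*}
\unfold(\mathcal A\mathcal B)=\bcirc(\mathcal A)\unfold(\mathcal B),\\
\bcirc(\mathcal A^*)=\bcirc(\mathcal A)^*,
\qquad
\bcirc(\mathcal I)=I.
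\end{gather*}
\end{defi}

We have $\bcirc(\mathcal A\mathcal B)=\bcirc(\mathcal A)\bcirc(\mathcal B)$,
because both sides are block circulant with the same first block column. Hence
$\bcirc$ also preserves inverses. Counting entries gives
\begin{equation}\label{eq:norms}
\|\unfold(\mathcal A)\|_F^2=\|\mathcal A\|_F^2,
\qquad
\|\bcirc(\mathcal A)\|_F^2=n_3\|\mathcal A\|_F^2.
\end{equation}

\subsection{SD-TRK under the doubly noisy model}

Suppose that $\mathcal A\mathcal X^\star=\mathcal B$, where
$\mathcal A\in\mathbb C^{n_1\times n_2\times n_3}$ and
$\mathcal X^\star\in\mathbb C^{n_2\times n_4\times n_3}$. The method sees only
$\tilde{\mathcal A}=\mathcal A+\mathcal E_A$ and
$\tilde{\mathcal B}=\mathcal B+\mathcal E_B$, where the perturbations are
arbitrary but fixed. Put
\[
p_i:=\frac{\|\tilde{\mathcal A}_{i::}\|_F^2}{\|\tilde{\mathcal A}\|_F^2},
\qquad
\mathcal I_+:=\{i\in[n_1]:p_i>0\},
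\qquad
\underline p:=\min_{i\in\mathcal I_+}p_i.
\]
Starting from a given $\mathcal X^0$, SD-TRK draws independent indices $i_t$
with distribution $(p_i)$ and sets
\begin{equation}\label{eq:sdtrk}
\mathcal X^{t+1}=\mathcal X^t-\omega\tilde{\mathcal A}_{i_t::}^*
\bigl(\tilde{\mathcal A}_{i_t::}\tilde{\mathcal A}_{i_t::}^*
+\lambda\mathcal I\bigr)^{-1}
\bigl(\tilde{\mathcal A}_{i_t::}\mathcal X^t-\tilde{\mathcal B}_{i_t::}\bigr).
\end{equation}
Standard TRK is the case $\omega=1$, $\lambda=0$. The error and the effective
noise are
\[
\mathcal E^t:=\mathcal X^t-\mathcal X^\star,
\qquad
\mathcal N:=\tilde{\mathcal A}\mathcal X^\star-\tilde{\mathcal B}
=\mathcal E_A\mathcal X^\star-\mathcal E_B.
\]
We work under the hypotheses of \cite[Theorem~4.2]{LC}.

\begin{ass}\label{ass:main}
The matrix $\bcirc(\tilde{\mathcal A})$ has full column rank, and
$\tilde{\mathcal A}_{i::}\tilde{\mathcal A}_{i::}^*$ is invertible for each
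$i\in\mathcal I_+$.
\end{ass}

\subsection{Matrix form of the update}

Write
\begin{align*}
M&:=\bcirc(\tilde{\mathcal A}), & M_i&:=\bcirc(\tilde{\mathcal A}_{i::}),\\
E^t&:=\unfold(\mathcal E^t), & N_i&:=\unfold(\mathcal N_{i::}).
\end{align*}
The matrix $M_i$ consists of rows $i,i+n_1,\dots,i+(n_3-1)n_1$ of $M$. Thus the
$M_i$ partition the rows of $M$, and $M_i=0$ for $i\notin\mathcal I_+$. It
follows that, for every matrix $X$ with $n_2n_3$ rows,
\begin{equation}\label{eq:rows}
\sigma_{\max}(M_i)\le\sigma_{\max}(M),
\qquad
\sum_{i\in\mathcal I_+}\|M_iX\|_F^2=\|MX\|_F^2\ge\sigma_{\min}^2(M)\|X\|_F^2.
\end{equation}
With $\Lambda:=\lambda I$, define for $i\in\mathcal I_+$
\begin{equation}\label{eq:GK}
G_i:=(M_iM_i^*+\Lambda)^{-1},
\qquad
K_i:=M_i^*G_i.
\end{equation}
Assumption~\ref{ass:main} makes $G_i$ well defined and positive definite for
all $\lambda\ge0$. Since
$\tilde{\mathcal A}\mathcal X^t-\tilde{\mathcal B}
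=\tilde{\mathcal A}\mathcal E^t+\mathcal N$, unfolding \eqref{eq:sdtrk} gives
\begin{equation}\label{eq:update}
E^{t+1}=E^t-\omega K_{i_t}\bigl(M_{i_t}E^t+N_{i_t}\bigr).
\end{equation}

\section{Error Analysis of SD-TRK}\label{sec:error}

We first bound the effect of an arbitrary correction of the form $K_iY$. The
only property of the damping that matters here is its sign.

\begin{lemma}\label{lem:square}
Let $\Lambda\succeq0$ be any matrix for which $M_iM_i^*+\Lambda$ is invertible,
and define $G_i$ and $K_i$ by \eqref{eq:GK}. Then, for all matrices $X$ and $Y$
of compatible sizes,
\[
\|X-K_iY\|_F^2\le\|X\|_F^2-\|M_iX\|_{G_i}^2+\|M_iX-Y\|_{G_i}^2.
\]
\end{lemma}

\begin{proof}
We have $K_i^*K_i=G_i-G_i\Lambda G_i\preceq G_i$ and
$\langle X,K_iY\rangle_F=\langle M_iX,Y\rangle_{G_i}$. Therefore
\[
\|X-K_iY\|_F^2
\le\|X\|_F^2-2\operatorname{Re}\langle M_iX,Y\rangle_{G_i}+\|Y\|_{G_i}^2,
\]
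and completing the square gives the claim.
\end{proof}

For $\Lambda=0$, the lemma holds with equality and is the Pythagorean identity
used to analyze standard TRK. Damping turns this identity into an inequality in
the direction we need. Taking $Y=\omega M_iX$ produces the factor
$1-(1-\omega)^2=2\omega-\omega^2$ and leads to the main theorem.

\begin{theorem}[{Lee and Choi \cite[Theorem~4.2]{LC}}]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\omega\in(0,2)$, $\lambda\ge0$,
and $\alpha>0$. Then the iterates \eqref{eq:sdtrk} obey
\begin{equation}\label{eq:main}
\mathbb E\bigl[\|\mathcal E^{t+1}\|_F^2\bigr]
\le\rho_\alpha(\omega,\lambda)\,\mathbb E\bigl[\|\mathcal E^t\|_F^2\bigr]
+\Bigl(1+\frac1\alpha\Bigr)\eta(\omega,\lambda)\,
\|\mathcal E_A\mathcal X^\star-\mathcal E_B\|_F^2,
\end{equation}
with
\begin{align*}
\rho_\alpha(\omega,\lambda)&:=(1+\alpha)\left(1-\underline p\,
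\frac{(2\omega-\omega^2)\,\sigma_{\min}^2(\bcirc(\tilde{\mathcal A}))}
{\sigma_{\max}^2(\bcirc(\tilde{\mathcal A}))+\lambda}\right),\\
\eta(\omega,\lambda)&:=n_3\,\omega^2\max_{i\in\mathcal I_+}
\bigl\|\tilde{\mathcal A}_{i::}^*
(\tilde{\mathcal A}_{i::}\tilde{\mathcal A}_{i::}^*+\lambda\mathcal I)^{-1}
\bigr\|_F^2.
\end{align*}
\end{theorem}

Appendix~\ref{app:main} contains the proof. Like the proof in \cite{LC}, it
uses $p_i\ge\underline p$ and separates the noise by Young's inequality. These
two steps are the source of $\underline p$ and $\alpha$ in the statement.
Table~\ref{tab:compare} shows what becomes of the other steps.

\begin{table}[ht]
\centering
\caption{The two proofs of Theorem~\ref{thm:main}}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\textwidth}{c|Y|Y}
\hline
Step & Proof in \cite[Appendix~D]{LC} & Present proof\\
\hline
Reduction to single rows & Fourier transform and three uses of Parseval's
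identity & Not needed\\
\hline
Effect of one step & Exact rank-one calculation & $K_i^*K_i\preceq G_i$\\
\hline
Factor $2\omega-\omega^2$ & Differentiation of a rational function and an
endpoint estimate & The substitution $Y=\omega M_iX$\\
\hline
Bound by $\sigma_{\max}$ & Block diagonalization & $M_i$ is a submatrix of
$M$\\
\hline
Factor $n_3$ in $\eta$ & Estimate of a sum over frequencies & The entry count
\eqref{eq:norms}\\
\hline
\end{tabularx}
\end{table}

\section{Slice-Dependent Damping}\label{sec:slice}

This section is not needed for Theorem~\ref{thm:main}. It uses the freedom to
choose $\Lambda$ in Lemma~\ref{lem:square} to analyze the version of SD-TRK
implemented in \cite[Algorithm~1]{LC}. That version is defined in the Fourier
domain.

Let $F$ be the discrete Fourier matrix of order $n_3$. A hat denotes the
application of $F$ along the third dimension, and a superscript $(k)$ selects
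the $k$-th frontal slice. Put $s_{ik}:=\|\hat{\tilde A}_{i:}^{(k)}\|_F^2$.
Given $\lambda^{(1)},\dots,\lambda^{(n_3)}\ge0$, the algorithm draws $i_t$ as
before and sets
\begin{equation}\label{eq:slice}
\hat X^{t+1,(k)}=\hat X^{t,(k)}
-\frac{\omega}{s_{i_tk}+\lambda^{(k)}}\,\hat{\tilde A}_{i_t:}^{(k)*}
\bigl(\hat{\tilde A}_{i_t:}^{(k)}\hat X^{t,(k)}
-\hat{\tilde B}_{i_t:}^{(k)}\bigr),
\qquad k\in[n_3].
\end{equation}
The matrix $F/\sqrt{n_3}$ is unitary, and the convolution theorem gives
\[
FM_i(F^{-1}\otimes I_{n_2})
=\blkdiag\bigl(\hat{\tilde A}_{i:}^{(1)},\dots,
\hat{\tilde A}_{i:}^{(n_3)}\bigr);
\]
see \cite{KM}. Hence the errors of \eqref{eq:slice} satisfy \eqref{eq:update}
with
\begin{equation}\label{eq:Lambda}
\Lambda=F^{-1}\diag_k\bigl(\lambda^{(k)}\bigr)F\succeq0,
\qquad
M_iM_i^*+\Lambda=F^{-1}\diag_k\bigl(s_{ik}+\lambda^{(k)}\bigr)F.
\end{equation}

\begin{theorem}\label{thm:slice}
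Let Assumption~\ref{ass:main} hold, let $\omega\in(0,2)$, and put
$\theta:=\min\{\omega,2-\omega\}$. Let $\underline w$ and $\overline w$ be the
minimum and maximum of $p_i/(s_{ik}+\lambda^{(k)})$ over $i\in\mathcal I_+$ and
$k\in[n_3]$. Then $q:=1-\theta\,\underline w\,\sigma_{\min}^2(M)$ lies in
$[0,1)$, and the iterates \eqref{eq:slice} obey
\begin{equation}\label{eq:slicerec}
\mathbb E\bigl[\|\mathcal E^{t+1}\|_F^2\bigr]
\le q\,\mathbb E\bigl[\|\mathcal E^t\|_F^2\bigr]
+\frac{\omega^2\,\overline w}{\theta}\,\|\mathcal N\|_F^2.
\end{equation}
Consequently,
\begin{equation}\label{eq:floor}
\mathbb E\bigl[\|\mathcal E^t\|_F^2\bigr]
\le q^t\|\mathcal E^0\|_F^2
+\frac{\omega^2\,\overline w}{\theta^2\,\underline w}\,
\frac{\|\mathcal N\|_F^2}{\sigma_{\min}^2(M)}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:slice}. This recursion has no auxiliary
parameter and is contractive for every admissible relaxation and damping. It
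does not supersede Theorem~\ref{thm:main}: for a large common damping
$\lambda$, its noise coefficient has order $\lambda^{-1}$, whereas
$\eta(\omega,\lambda)$ has order $\lambda^{-2}$.

To recover the bound for standard TRK, take $\omega=1$ and $\lambda^{(k)}=0$
for all $k$. Let
$\gamma:=\max_{i\in\mathcal I_+}\max_{k,\ell}s_{ik}/s_{i\ell}$. Taking traces
in \eqref{eq:Lambda} shows that $\|\tilde{\mathcal A}_{i::}\|_F^2$ is the mean
of $s_{i1},\dots,s_{in_3}$, so it lies between $s_{ik}/n_3$ and $\gamma s_{ik}$
for every $k$. Thus $\underline w\ge1/(n_3\|\tilde{\mathcal A}\|_F^2)$ and
$\overline w\le\gamma/\|\tilde{\mathcal A}\|_F^2$. Now \eqref{eq:slicerec}
yields
\[
\mathbb E\bigl[\|\mathcal E^{t+1}\|_F^2\bigr]
\le\left(1-\frac{\sigma_{\min}^2(M)}{n_3\|\tilde{\mathcal A}\|_F^2}\right)
\mathbb E\bigl[\|\mathcal E^t\|_F^2\bigr]
+\frac{\gamma\,\|\mathcal N\|_F^2}{\|\tilde{\mathcal A}\|_F^2},
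\]
which is \cite[Theorem~3.3]{LC}.

\section{Conclusion}\label{sec:con}

Both error recursions of Lee and Choi follow from one completed square in the
norm defined by the damped inverse. For the SD-TRK recursion, the tensor
structure serves only to specify the row blocks and to express $\eta$ in tensor
notation. The same inequality covers frequency-dependent damping.

All of these estimates are worst-case upper bounds for fixed perturbations.
They do not show that damping lowers the error on a given system, and they do
not determine the best values of $\omega$ and $\lambda^{(k)}$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Condition on $E^t=X$. By independence, $i_t$ still has distribution $(p_i)$.
Apply Lemma~\ref{lem:square} with $Y=\omega M_iX$, and then use both parts of
\eqref{eq:rows}, the first of which gives
$G_i\succeq(\sigma_{\max}^2(M)+\lambda)^{-1}I$. Since $2\omega-\omega^2>0$, we
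get
\begin{align*}
\sum_{i\in\mathcal I_+}p_i\|X-\omega K_iM_iX\|_F^2
&\le\|X\|_F^2-(2\omega-\omega^2)\sum_{i\in\mathcal I_+}p_i\|M_iX\|_{G_i}^2\\
&\le\left(1-\underline p\,
\frac{(2\omega-\omega^2)\,\sigma_{\min}^2(M)}{\sigma_{\max}^2(M)+\lambda}
\right)\|X\|_F^2.
\end{align*}
The matrix $K_i$ is the block-circulant matrix of the tensor in the definition
of $\eta$. So \eqref{eq:norms} gives
$\eta(\omega,\lambda)=\omega^2\max_{i\in\mathcal I_+}\|K_i\|_F^2$, and hence
\[
\|\omega K_iN_i\|_F^2\le\eta(\omega,\lambda)\|\mathcal N\|_F^2
\qquad(i\in\mathcal I_+).
\]
By \eqref{eq:update} and Young's inequality,
\[
\|E^{t+1}\|_F^2\le(1+\alpha)\|X-\omega K_{i_t}M_{i_t}X\|_F^2
+\Bigl(1+\frac1\alpha\Bigr)\|\omega K_{i_t}N_{i_t}\|_F^2.
\]
Averaging over $i_t$ with the two bounds above, and then over $E^t$, proves
\eqref{eq:main}.\qed

\subsection{Remark}

The use of Young's inequality is inherent in the statement. Take all dimensions
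equal to one, $\tilde{\mathcal A}=1$, $\lambda=0$, and $\omega\ne1$. Then
\eqref{eq:main} at $t=0$ reads
$|a+b|^2\le(1+\alpha)|a|^2+(1+1/\alpha)|b|^2$, where
$a=(1-\omega)\mathcal E^0$ and $b=-\omega\mathcal N$ are arbitrary. Equality
holds when $b=\alpha a$.

The invertibility condition in Assumption~\ref{ass:main} was used only to
define $G_i$. It can therefore be dropped from Theorem~\ref{thm:main} when
$\lambda>0$.

\section{Proof of Theorem~\ref{thm:slice}}\label{app:slice}

Apply Lemma~\ref{lem:square} with $\Lambda$ from \eqref{eq:Lambda} and
$Y=\omega(M_iX+N_i)$. Since $|1-\omega|=1-\theta$, for a suitable sign we have
\[
M_iX-Y=(1-\theta)(\pm M_iX)+\theta\Bigl(-\frac{\omega}{\theta}N_i\Bigr).
\]
Convexity of $\|\cdot\|_{G_i}^2$ therefore gives
\[
\|X-\omega K_i(M_iX+N_i)\|_F^2
\le\|X\|_F^2-\theta\|M_iX\|_{G_i}^2+\frac{\omega^2}{\theta}\|N_i\|_{G_i}^2.
\]
By \eqref{eq:Lambda}, $\underline w\,I\preceq p_iG_i\preceq\overline w\,I$.
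Multiplying by $p_i$, summing, and using \eqref{eq:rows}, we obtain
\[
\sum_{i\in\mathcal I_+}p_i\|X-\omega K_i(M_iX+N_i)\|_F^2
\le q\|X\|_F^2
+\frac{\omega^2\,\overline w}{\theta}\sum_{i\in\mathcal I_+}\|N_i\|_F^2.
\]
The last sum is at most $\|\mathcal N\|_F^2$, so taking $X=E^t$ and averaging
proves \eqref{eq:slicerec}. The same display is valid with every $N_i$ replaced
by zero, which shows that $q\ge0$. Also $q<1$, because $\theta$,
$\underline w$, and $\sigma_{\min}(M)$ are positive. Iterating
\eqref{eq:slicerec} and summing the geometric series gives
\eqref{eq:floor}.\qed

\end{document}
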